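# Monotone and Reversed Borrowing of Strength in Poisson Hierarchical Indian Buffet Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Poisson Hierarchical Indian Buffet Process (PHIBP) interprets a zero count in one group through the counts of the same species in other groups. We ask whether more reads elsewhere always raise the inferred abundance. They need not. For a class of local Lévy densities containing all log-convex and all positive log-concave ones, we give an explicit necessary and sufficient condition. It also characterizes the subordinators in this class that have monotone likelihood ratio in time. For an arbitrary Lévy density, reversals must occur if the number of latent OTUs grows faster than the square root of the sampling depth. With generalized gamma priors, borrowing is monotone exactly when $\alpha\le 1/2$. Above $1/2$ we determine the shape of the reversal: under one explicit inequality, every further read beyond some count lowers the inferred abundance wherever the species is unseen. As a by-product we prove a conjecture of Simon on positive stable densities.

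## 1. Introduction

Hierarchical priors are used for sparse grouped counts because they let one group inform another. In the PHIBP of James, Lee and Pandey [6], each species has a global rate, which generates a local rate in each group. A principal use of this structure is to judge whether a zero count reflects absence or a failure of detection. One expects that the more often a species is seen elsewhere, the more abundant it is judged to be where it was missed.

This work determines when that expectation is correct. Theorem 3.1 reduces the question to a comparison between one and two latent operational taxonomic units (OTUs). Theorem 3.2 turns this into a condition on the Lévy density, and Proposition 3.1 gives an obstruction that needs no regularity. Theorems 4.1 and 4.2 describe the reversal for generalized gamma (GG) priors, which include those of the simulation study in [6].

The link between monotone likelihood ratio and monotone posteriors is classical [7, 11]. So is the observation that heavy tails can cause extreme data to be discounted [12]. Reversals in parametric zero-inflated count models are studied in [9]. The difficulty here is to decide which subordinators have monotone likelihood ratio. Karlin and Proschan [8] settled the case of log-concave jumps. Simon [15] showed that the $\alpha$-stable subordinator has the property exactly when $\alpha\le1/2$, and treated higher orders of total positivity in [16]. The GG threshold for the global rate can be deduced from [15] by exponential tilting. Simon's arguments use self-similarity, whereas our criterion does not, and it also governs the latent OTU allocation. For $\alpha>1/2$, Simon [16, Section 3.2] conjectured how the property fails and obtained a partial result. Corollary 4.1 proves that conjecture; we know of no earlier proof.

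One step of our argument concerns independent variables conditioned on their sum, a subject that begins with Efron [4]. The coupling we use follows ideas of Liggett [10]. Rafferty, Chleboun and Grosskinsky [14] identified the roles of the ratio $f^{*2}/f$ and of the exponent $3/2$ in particle systems. For log-convex weights, that step should be regarded as known in substance.

Section 2 formulates the question, Sections 3 and 4 give the results, and the Appendix contains the proofs. We write $[n]=\{1,\dots,n\}$, and $(a)_n$ is the rising factorial. A nonnegative kernel is $\mathrm{TP}_2$ if its $2\times2$ minors are nonnegative. A function or sequence is *quasi-convex* if its sublevel sets are intervals.

## 2. Borrowing Strength in Microbiome Counts

### 2.1. The posterior for one species

The PHIBP is the hierarchy of completely random measures and Poisson processes
$$B_0\sim\mathrm{CRM}(\tau_0,F_0),\qquad B_j\mid B_0\sim\mathrm{CRM}(\tau_j,B_0),\qquad Z_j^{(i)}\mid B_j\sim\mathrm{PoiP}(\gamma_{i,j}B_j),$$
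for groups $j\in[J]$ and samples $i\in[M_j]$. The Lévy densities are fixed, nonzero, and integrate $\min(s,1)$. Let $\sigma_j$ be the driftless subordinator with Lévy density $\tau_j$ and Laplace exponent $\psi_j$. Call $\gamma_j=\sum_i\gamma_{i,j}$ the *depth* of group $j$, and put $\kappa=\sum_j\psi_j(\gamma_j)$.

Fix an observed species with counts $\mathbf n=(n_1,\dots,n_J)\ne\mathbf 0$, and write $\mathbb E_{\mathbf n}$ for posterior expectation. By [6, Section 4], its global rate $H$ and local rates $(\tilde\sigma_j)$ have joint posterior law proportional to
$$\tau_0(\lambda)\,d\lambda\prod_{j=1}^J t_j^{n_j}e^{-\gamma_jt_j}\,\mathbb P(\sigma_j(\lambda)\in dt_j).\tag{2.1}$$

For a single group, dropping its index, set $p_c(x)=x^ce^{-x}/c!$ and
$$f(c)=\int_0^\infty p_c(\gamma s)\tau(s)\,ds\quad(c\ge1),\qquad P_n(\lambda)=\sum_{k=1}^n f^{*k}(n)\frac{\lambda^k}{k!},\qquad P_0=1.$$
Thus $f/\psi(\gamma)$ is the law of the count of one observed OTU, and $\mathbb E\,p_n(\gamma\sigma(\lambda))=e^{-\lambda\psi(\gamma)}P_n(\lambda)$. The posterior density of $H$ is proportional to
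$$e^{-\kappa\lambda}\tau_0(\lambda)\prod_{j=1}^JP_{j,n_j}(\lambda).\tag{2.2}$$
Given $H=\lambda$, the groups are independent. The number $X_j$ of latent OTUs has probabilities proportional to the terms of $P_{j,n_j}(\lambda)$, and
$$\mathbb E_{\mathbf n}[\tilde\sigma_j\mid H=\lambda]=\frac{n_j+1}{\gamma_j}\,\frac{P_{j,n_j+1}(\lambda)}{P_{j,n_j}(\lambda)}.\tag{2.3}$$
If $n_v=0$, this gives $\mathbb E_{\mathbf n}\tilde\sigma_v=\psi_v'(\gamma_v)\,\mathbb E_{\mathbf n}H$. Groups with zero counts enter (2.2) only through $\kappa$.

### 2.2. Monotone borrowing

Let $\mathbf e_1=(1,0,\dots,0)$. Call the pair $(\tau,\gamma)$ **monotone** if, in every PHIBP with $(\tau_1,\gamma_1)=(\tau,\gamma)$,
$$\mathbb E_{\mathbf n+\mathbf e_1}\tilde\sigma_v\ge\mathbb E_{\mathbf n}\tilde\sigma_v\qquad\text{whenever }\mathbf n\neq\mathbf 0,\ v\ne1,\ n_v=0.$$
A violation is a **reversal**. Adding a read to group 1 multiplies (2.1) by $t_1$, so
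$$\mathbb E_{\mathbf n+\mathbf e_1}\tilde\sigma_v-\mathbb E_{\mathbf n}\tilde\sigma_v=\frac{\mathrm{Cov}_{\mathbf n}(\tilde\sigma_1,\tilde\sigma_v)}{\mathbb E_{\mathbf n}\tilde\sigma_1}.\tag{2.4}$$
A reversal is therefore a negative posterior correlation between two local rates of the same species.

## 3. A Criterion for Monotone Borrowing

Call $\tau$ **regular** if it is positive on $(0,\infty)$, $\log\tau$ is locally Lipschitz, and $(\log\tau)'$ has a quasi-convex version. Every positive log-convex or log-concave Lévy density is regular. In particular, every completely monotone one is.

### 3.1. A fixed depth

Define
$$r(n)=f^{*2}(n)/f(n),\qquad n\ge1.$$
Given $H=\lambda$ and $n$ reads, the odds of two latent OTUs against one are $\lambda r(n)/2$. These odds alone decide the question.

**Theorem 3.1.** *Let $\tau$ be regular and $\gamma>0$. The following are equivalent.*

1. *The pair $(\tau,\gamma)$ is monotone.*
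2. *The sequence $r$ is nondecreasing.*
3. *The kernel $f^{*k}(n)$ is $\mathrm{TP}_2$ in $(n,k)$.*
4. *The kernel $P_n(\lambda)$ is $\mathrm{TP}_2$ in $(n,\lambda)$.*

*Further, without assuming regularity, suppose that $r(n_1+1)<r(n_1)$ and that $\tau_0$ charges every interval $(0,\varepsilon)$. Hold fixed $\tau_0$ and the groups with positive counts. Then $\mathbb E_{\mathbf n+\mathbf e_1}H<\mathbb E_{\mathbf n}H$ for all sufficiently large $\kappa$.*

The last assertion shows that no base measure with infinitely many species removes the reversal. When the criterion holds, monotonicity extends beyond zero counts.

**Corollary 3.1.** *Suppose every group is regular and monotone. Then $H$ and each $X_v$ are stochastically nondecreasing in $\mathbf n$. Each $\mathbb E_{\mathbf n}\tilde\sigma_v$ is nondecreasing in $\mathbf n$, and all posterior covariances between the local rates of a species are nonnegative.*

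### 3.2. All depths

Put $\bar\tau(x)=\int_x^\infty\tau(s)\,ds$ and
$$R_\tau(s)=\int_0^{s/2}\tau(x)\left\{\frac{\tau(s-x)}{\tau(s)}-1\right\}dx-\bar\tau(s/2).\tag{3.1}$$
When $\tau$ is integrable, this is $(\tau*\tau)/(2\tau)$ minus a constant. For laws on the line, write $\mu\le_{\rm lr}\mu'$ if $\mu(A)\mu'(B)\ge\mu(B)\mu'(A)$ for all Borel sets with $A$ to the left of $B$.

**Theorem 3.2.** *Let $\tau$ be regular, with subordinator $\sigma$. The following are equivalent.*

1. *The pair $(\tau,\gamma)$ is monotone for every $\gamma>0$.*
2. *It is monotone for an unbounded set of $\gamma$.*
3. *The function $R_\tau$ is nondecreasing.*
4. *$\sigma(\lambda)\le_{\rm lr}\sigma(\lambda')$ whenever $\lambda<\lambda'$.*

*They hold in particular if $s^{3/2}\tau(s)$ is log-concave.*

A species with global rate $\lambda$ produces $\lambda\psi(\gamma)$ observed OTUs on average. Monotone borrowing limits the growth of this number for every prior.

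**Proposition 3.1.** *Let $\tau$ be any Lévy density. If $(\tau,\gamma)$ is monotone for all large $\gamma$, then $\psi(\gamma)=O(\sqrt\gamma)$. If this bound fails, there are arbitrarily large depths at which passing from two reads to three can cause a reversal.*

Large jumps can cause reversals too. This is seen in a double power-law family of the type considered in [2].

**Corollary 3.2.** *Let $\tau(s)=\theta s^{-1-\alpha}(1+s)^{\alpha-\beta}e^{-\zeta s}$, with $\theta>0$, $0\le\alpha<1$, $\beta\ge\alpha$, $\zeta\ge0$ and $\beta+\zeta>0$. Borrowing is monotone at every depth if and only if $\beta\le1/2$.*

## 4. The Shape of the Reversal for Generalized Gamma Priors

Let group 1 have depth $\gamma$ and Lévy density
$$\tau_1(s)=\frac{\theta}{\Gamma(1-\alpha)}s^{-1-\alpha}e^{-\zeta s},\qquad 0\le\alpha<1,$$
where $\zeta\geq 0$ and $\alpha+\zeta>0$. The other groups are arbitrary. With $b=\theta(\zeta+\gamma)^\alpha$,
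$$P_{1,n}(\lambda)=\frac1{n!}\Big(\frac\gamma{\zeta+\gamma}\Big)^n\sum_{k=1}^nS_\alpha(n,k)(b\lambda)^k.\tag{4.1}$$
The generalized Stirling numbers [13] satisfy $S_\alpha(1,1)=1$ and
$$S_\alpha(n+1,k)=S_\alpha(n,k-1)+(n-k\alpha)S_\alpha(n,k),\tag{4.2}$$
where $S_\alpha(n,k)=0$ for $k\notin[n]$.

### 4.1. A property of the Stirling numbers

**Proposition 4.1.** *For $n\ge2$ and $k\in[n]$, put $q_n(k)=S_\alpha(n+1,k)/S_\alpha(n,k)$.*

1. *If $\alpha\le1/2$, then $q_n$ is nondecreasing.*
2. *If $\alpha>1/2$, then $q_n$ is quasi-convex and $q_n(2)<q_n(1)$.*
3. *If $\alpha>1/2$, then for any positive weights $(v_k)$ the function*
$$y\mapsto\frac{\sum_kv_kS_\alpha(n+1,k)y^k}{\sum_kv_kS_\alpha(n,k)y^k}$$
*has exactly one critical point on $(0,\infty)$, and its second derivative is positive there.*

### 4.2. Descriptions of the reversal

The first result fixes the counts and varies the amount of evidence supplied by zeros.

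**Theorem 4.1.** *The pair $(\tau_1,\gamma)$ is monotone if and only if $\alpha\le1/2$. If $\alpha>1/2$ and $n_1\ge2$, the following hold.*

1. *The function $\lambda\mapsto\mathbb E_{\mathbf n}[\tilde\sigma_1\mid H=\lambda]$ strictly decreases and then strictly increases.*
2. *Let $\tau_0$ charge every interval $(0,\varepsilon)$, and hold fixed the groups with positive counts. There is $\kappa^*\in[0,\infty)$ such that, for every group $v$ with $n_v=0$,*
$$\mathrm{Cov}_{\mathbf n}(\tilde\sigma_1,\tilde\sigma_v)<0\iff\kappa>\kappa^*.$$

The second result fixes the design and lets the count grow. Take a GG or gamma base, $\tau_0(\lambda)\propto\lambda^{-1-\alpha_0}e^{-\zeta_0\lambda}$ with $0\le\alpha_0<1$, and define
$$\omega=\zeta_0+\sum_{v=2}^J\psi_v(\gamma_v)-\frac{\theta\zeta^\alpha}{\alpha}.$$

**Theorem 4.2.** *Let $\alpha>1/2$. Fix $n_2,\dots,n_J$, and write $\mathbb E_n$ for posterior expectation when $n_1=n$.*

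1. *Suppose $\omega>0$, and let $\pi$ be the law with density proportional to $\lambda^{-\alpha_0}e^{-\omega\lambda}\prod_{v\ge2}P_{v,n_v}(\lambda)$. For every measurable $\phi$ bounded in absolute value by a polynomial, $\mathbb E_n\phi(H)\to\mathbb E_\pi\phi(H)$ and*
$$n^{1+\alpha}\big\{\mathbb E_{n+1}\phi(H)-\mathbb E_n\phi(H)\big\}\longrightarrow\frac{b\,\Gamma(1-\alpha)}{\Gamma(1-2\alpha)}\,\mathrm{Cov}_\pi(\phi(H),H).\tag{4.3}$$
*The limit is negative when $\phi$ is nondecreasing and nonconstant on $(0,\infty)$.*

2. *Suppose $n_2=\dots=n_J=0$. If $\omega\le0$, then $\mathbb E_nH$ is strictly increasing. If $\omega>0$, there is a finite $n^*\ge2$ such that*
$$\mathbb E_1H\le\dots\le\mathbb E_{n^*}H>\mathbb E_{n^*+1}H>\mathbb E_{n^*+2}H>\cdots,\qquad\lim_n\mathbb E_nH=\frac{1-\alpha_0}\omega.$$

Letting the depth and the count grow together yields the statement conjectured in [16, Section 3.2].

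**Corollary 4.1.** *Let $\eta_\alpha$ be the positive stable density with Laplace transform $e^{-\gamma^\alpha}$. If $1/2<\alpha<1$, then $t\eta_\alpha'(t)/\eta_\alpha(t)$ strictly decreases and then strictly increases on $(0,\infty)$.*

### 4.3. Interpretation for microbiome data

The threshold is already visible in small counts. Given $H=\lambda$, the odds of two OTUs against one are $b\lambda/(1-\alpha)$ after two reads and $3b\lambda/(2-\alpha)$ after three. For $\alpha>1/2$ the third read favours a single OTU. When zeros elsewhere have made a large number of OTUs implausible, this lowers the global rate.

The effect carries over to the interpretation of zeros. If $n_v=0$, the probability of detecting the species in a further sample of depth $\delta$ from group $v$ is
$$\mathbb E_{\mathbf n}\big[1-e^{-H\{\psi_v(\gamma_v+\delta)-\psi_v(\gamma_v)\}}\big].$$
By (4.3), this probability eventually decreases in $n_1$ when $\alpha>1/2$ and $\omega>0$.

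The condition $\omega>0$ holds in ordinary designs. The simulation study in [6] has four groups of depth about $1000$, with all tilting parameters equal to $1$. Two groups have $(\alpha,\theta)=(0.3,1)$ and are monotone. The other two have $(\alpha,\theta)=(0.6,2)$, for which substitution gives $\omega\approx251$. At those parameters, sufficiently large counts in either of these two groups produce reversals, whatever the fixed counts elsewhere.

Across parameter values, the reversal has no bound on its size. In Theorem 4.2(2), with $\omega>0$ and $y=b/(\zeta_0+\kappa)$, formula (A.5) below gives
$$\frac{\mathbb E_2H}{\lim_n\mathbb E_nH}=\frac{1-\alpha+(2-\alpha_0)y}{1-\alpha+(1-\alpha_0)y}\Big(1-\frac y\alpha\Big).$$
This tends to infinity on letting $\alpha\to1$, then $y\to0$, then $\alpha_0\to1$.

## 5. Extensions

Two questions are left open. First, regularity excludes Lévy densities of bounded support, such as the stable-beta family. Proposition 3.1 and the last assertion of Theorem 3.1 apply to them, but we have not shown that log-concavity of $s^{3/2}\tau(s)$ suffices there. Second, all our statements condition on the hyperparameters. When these are learned, a new read also changes their posterior, and we have not analysed that effect.

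## Appendix A. Proofs and Discussions

We use the basic composition formula [7], by which a composition of $\mathrm{TP}_2$ kernels is $\mathrm{TP}_2$. We also need a form of the classical variation diminishing property.

**Lemma A.1.** *Let $\mu$ be a nonzero positive measure on $\mathbb R$, and $\mu'$ a signed measure not proportional to it. Suppose that for every $c$ there is an interval $I_c$, possibly empty or unbounded, with $\mu'-c\mu\le0$ on $I_c$ and $\mu'-c\mu\ge0$ off it. On an open interval where both integrals converge absolutely, put*
$$\Phi(x)=\int e^{xu}\mu'(du)\Big/\int e^{xu}\mu(du).$$
*Then $\Phi''>0$ at every critical point. Hence $\Phi$ has at most one critical point and is quasi-convex.*

*Proof.* Let $\Phi'(x_0)=0$, $c=\Phi(x_0)$ and $m(du)=e^{x_0u}(\mu'-c\mu)(du)$. Then $m\ne0$, $\int dm=\int u\,dm=0$, and $\Phi''(x_0)$ has the sign of $\int u^2dm$.

Using the finite endpoints of $I_c$, choose $Q$ of the form $\pm1$, $\pm(u-u_1)$ or $(u-u_1)(u-u_2)$ so that $Q\,dm\ge0$. If $\int Q\,dm=0$, then $m$ is carried by at most two points, and its two vanishing moments force $m=0$. So $\int Q\,dm>0$. It follows that $Q$ is quadratic and $\int u^2dm=\int Q\,dm>0$. ∎

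### A.1. Results in Section 3

**Proof of Theorem 3.1.** We first prove (2)⇒(3), in four steps.

*Step 1: the ratio $g(c)=f(c)/f(c-1)$, $c\ge2$, is quasi-convex.* By regularity, $\tau'$ has constant sign near $0$ and near $\infty$. The Lévy condition gives $\liminf_{s\to0}s^2\tau(s)=\liminf_{s\to\infty}\tau(s)=0$. We may therefore integrate by parts along suitable sequences of endpoints. For $c\ge2$ this gives
$$\int p_c(\gamma s)|\tau'(s)|\,ds<\infty,\qquad 1-\frac1{g(c)}=\frac{\int s^ce^{-\gamma s}\tau'(s)\,ds}{\gamma\int s^ce^{-\gamma s}\tau(s)\,ds}.\tag{A.1}$$
If $\tau'/\tau$ is constant, so is $g$. Otherwise Lemma A.1, with $u=\log s$, shows that the right side is quasi-convex in real $c>2$. Continuity extends this to $c=2$.

*Step 2: two OTUs.* For $n\ge2$, let $U_n$ have law $\mu_n(i)=f(i)f(n-i)/f^{*2}(n)$ on $[n-1]$. With $c_n=f^{*2}(n+1)/f^{*2}(n)$,
$$\mu_{n+1}(i)/\mu_n(i)=g(n+1-i)/c_n,\qquad i\in[n-1].$$
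Condition (2) says that $g(n+1)\le c_n$. By Step 1, $\{m:g(m)\le c_n\}$ is an interval containing $n+1$. Hence $\{i\in[n]:\mu_{n+1}(i)\le\mu_n(i)\}$ is an initial segment, and $U_n\le_{\rm st}U_{n+1}$. By symmetry,
$$U_{n+1}\overset d=n+1-U_{n+1}\le_{\rm st}n+1-U_n\overset d=U_n+1.$$
The quantile coupling thus has $U_n\le U_{n+1}\le U_n+1$. Neither of the two counts decreases when their total rises by one.

*Step 3: $k$ OTUs.* Let $\mu_{n,k}$ be the law proportional to $\prod_if(c_i)$ on vectors of $k\ge2$ positive integers with sum $n$. Consider the chain that chooses two coordinates uniformly and resamples them given their sum. It is finite, irreducible and aperiodic, with stationary law $\mu_{n,k}$.

Start chains with totals $n$ and $n+1$ in coordinatewise order, and choose the same coordinates in both. The selected sums are equal or differ by one. Use identical draws in the first case and Step 2 in the second. The order is preserved, and in the limit $\mu_{n,k}\le_{\rm st}\mu_{n+1,k}$. For $k=1$ this is trivial.

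*Step 4.* Since $f^{*(k+1)}=(rf)*f^{*(k-1)}$,
$$\frac{f^{*(k+1)}(n)}{f^{*k}(n)}=\int r(c_1)\,d\mu_{n,k},\qquad n\ge k.$$
By (2) and Step 3, this is nondecreasing in $n$. Multiplying successive ratios shows that the minor with rows $n<n'$ and columns $k<k'$ is nonnegative when $n\ge k'$. When $n<k'$, it is nonnegative because $f^{*k'}(n)=0$. This proves (3).

For (3)⇒(4), compose with the $\mathrm{TP}_2$ kernel $\lambda^k/k!$. The row $n=0$ is covered because each $P_n$ is nondecreasing.

For (4)⇒(1), adding a read multiplies (2.2) by the nondecreasing function $L=P_{n_1+1}/P_{n_1}$. Hence $H$ increases stochastically.

It remains to prove the last assertion. This also gives (1)⇒(2), since $\kappa$ can be made large by adding groups with zero counts. For $n\ge1$,
$$P_n(\lambda)=f(n)\lambda\{1+r(n)\lambda/2+O(\lambda^2)\}.$$
If $r(n_1+1)<r(n_1)$, then $L$ is strictly decreasing on some $(0,\varepsilon]$. Also $L(\lambda)=O(1+\lambda)$. Put $\mu(d\lambda)=\tau_0(\lambda)\prod_jP_{j,n_j}(\lambda)\,d\lambda$, which integrates $e^{-\lambda}$ times any polynomial. The difference $\mathbb E_{\mathbf n+\mathbf e_1}H-\mathbb E_{\mathbf n}H$ has the sign of
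$$\iint(\lambda-\lambda')\{L(\lambda)-L(\lambda')\}e^{-\kappa(\lambda+\lambda')}\mu(d\lambda)\mu(d\lambda').$$
The integrand is nonpositive on $(0,\varepsilon]^2$. The smaller square $(0,\varepsilon/4]^2$ contributes at most $-ce^{-\kappa\varepsilon/2}$, for some $c>0$. The complement of $(0,\varepsilon]^2$ contributes $O(e^{-\kappa\varepsilon})$. The integral is therefore negative for large $\kappa$. ∎

**Proof of Corollary 3.1.** Condition (4) makes $H$ stochastically nondecreasing in every count. The conditional law of $X_v$ is stochastically nondecreasing in $\lambda$, and by (3) also in $n_v$. By conditional independence and (2.3), the covariance of two distinct local rates is the covariance of two nondecreasing functions of $H$, so it is nonnegative. Finally, (2.4) holds with any group in place of group 1, including $v$ itself. ∎

**Proof of Theorem 3.2.** Since $\tau$ is locally Lipschitz, $R_\tau$ is finite and continuous. For $s>2\varepsilon$, define
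$$I_\varepsilon(s)=\int_\varepsilon^{s/2}\frac{\tau(x)\tau(s-x)}{\tau(s)}\,dx,\qquad\text{so that}\qquad R_\tau(s)=\lim_{\varepsilon\downarrow0}\{I_\varepsilon(s)-\bar\tau(\varepsilon)\}.\tag{A.2}$$
We claim that, for $n\ge2$,
$$r(n)=2\psi(\gamma)+2\,\frac{\int p_n(\gamma s)\tau(s)R_\tau(s)\,ds}{\int p_n(\gamma s)\tau(s)\,ds}.\tag{A.3}$$

Let $f_\varepsilon$ and $\psi_\varepsilon$ correspond to $\tau\mathbf 1_{(\varepsilon,\infty)}$, and abbreviate $p_n(\gamma s)$ to $p_n$. Apply the convolution identity for Poisson probabilities and remove the two terms with a zero count. This gives
$$\tfrac12f_\varepsilon^{*2}(n)=\int_{2\varepsilon}^\infty p_n\tau\,\{I_\varepsilon-\bar\tau(\varepsilon)\}\,ds-\bar\tau(\varepsilon)\int_\varepsilon^{2\varepsilon}p_n\tau\,ds+\psi_\varepsilon(\gamma)f_\varepsilon(n).$$
The middle term is $O(\varepsilon^n\bar\tau(\varepsilon)^2)$. It tends to zero because $\varepsilon\bar\tau(\varepsilon)\to0$.

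To dominate the first term, note that $s\bar\tau(s/2)$ and $\int_0^sx\tau(x)\,dx$ are both $O(1+s)$. Thus $\int p_n\tau(s)\bar\tau(s/2)\,ds<\infty$. Also $p_n(\gamma s)\le2^np_n(\gamma t)$ for $t\le s\le2t$, so Fubini's theorem gives
$$\int p_n(\gamma s)\int_0^{s/2}\tau(x)|\tau(s-x)-\tau(s)|\,dx\,ds\le2^n\int p_n(\gamma t)|\tau'(t)|\int_0^tx\tau(x)\,dx\,dt.$$
This is finite by (A.1). Dominated convergence proves (A.3).

*(3)⇒(1).* The kernel $p_n(\gamma s)$ is $\mathrm{TP}_2$, so (A.3) is nondecreasing in $n\ge2$. Also $r(1)=0$. Apply Theorem 3.1.

*(1)⇒(2)* is immediate.

*(2)⇒(3).* Take $n=\lfloor\gamma s\rfloor$ and let $\gamma\to\infty$. The gamma densities $x\mapsto\gamma p_n(\gamma x)$ concentrate at $s$, and outside any neighbourhood of $s$ they are uniformly $o(x^2e^{-x})$. Both $\tau$ and $\tau R_\tau$ are continuous and integrable against $x^2e^{-x}$. Hence the quotient in (A.3) tends to $R_\tau(s)$. Comparing two values of $s$ along the monotone depths proves (3).

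*(1)⇔(4).* Let $N_\gamma(\lambda)$ be mixed Poisson with mean $\gamma\sigma(\lambda)$. Under (1), Theorem 3.1 gives $N_\gamma(\lambda)\le_{\rm lr}N_\gamma(\lambda')$. As $\gamma\to\infty$, $N_\gamma(\lambda)/\gamma$ converges in law to $\sigma(\lambda)$. The likelihood ratio order is preserved by weak limits [3], so (4) follows. Conversely, composing (4) with the Poisson kernel gives condition (4) of Theorem 3.1 at every depth.

*The sufficient condition.* Let $h(s)=s^{3/2}\tau(s)$ be log-concave. Then $\Theta(x,x')=h(x)h(x')/h(x+x')$ is nondecreasing in each argument. For $x<x'$, put
$$z(x,x')=\Big(\frac1x+\frac1{x'}-\frac4{x+x'}\Big)^{1/2}.$$
Along $x+x'=s$ we have $dz/dx=-\tfrac12\{s/(xx')\}^{3/2}$. Consequently
$$I_\varepsilon(s)=2\int_0^{z(\varepsilon,s-\varepsilon)}\Theta\big(x(s,z),x'(s,z)\big)\,dz.$$
On $x<x'$, the function $z$ strictly decreases in $x$ and strictly increases in $x'$. So at fixed $z$, both $x$ and $x'$ increase with $s$. The upper limit increases too. Thus $I_\varepsilon$ is nondecreasing, and (A.2) gives (3). ∎

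**Proof of Proposition 3.1.** We have $r(2)=f(1)^2/f(2)$ and $r(3)=2f(1)f(2)/f(3)$. Hence $r(3)\ge r(2)$ if and only if $3(\psi'')^2\ge\psi'\psi'''$ at $\gamma$. For $G=(\psi')^{-2}$,
$$G'>0,\qquad G''=2(\psi')^{-4}\{3(\psi'')^2-\psi'\psi'''\}.$$
If $r(3)\ge r(2)$ at all large depths, then $G$ is eventually convex, so $G(\gamma)\ge c\gamma$ eventually for some $c>0$. Thus $\psi'(\gamma)=O(\gamma^{-1/2})$ and $\psi(\gamma)=O(\sqrt\gamma)$. Both claims now follow from the last assertion of Theorem 3.1. ∎

**Proof of Corollary 3.2.** The density is log-convex, hence regular. For $\beta\le1/2$, the function
$$s^{3/2}\tau(s)=\theta s^{1/2-\beta}\{s/(1+s)\}^{\beta-\alpha}e^{-\zeta s}$$
is log-concave, and Theorem 3.2 applies.

Let $\beta>1/2$. By (A.2), changing $\zeta$ changes $R_\tau$ only by a constant, so take $\zeta=0$ and $\theta=1$. For $x\le s/2$,
$$0\le\tau(s-x)/\tau(s)-1\le(1-x/s)^{-1-\beta}-1\le Cx/s.$$
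Hence $R_\tau(s)\to0$ as $s\to\infty$. Fatou's lemma gives
$$\liminf_{s\to\infty}s^\beta R_\tau(s)\ge\int_0^{1/2}u^{-1-\beta}\{(1-u)^{-1-\beta}-1\}\,du-\frac{2^\beta}\beta.$$
The right side is infinite for $\beta\ge1$. For $1/2<\beta<1$, analytic continuation of the beta integral from $\beta<0$ evaluates it as $\Gamma(-\beta)^2/\{2\Gamma(-2\beta)\}>0$. So $R_\tau$ is eventually positive and tends to zero. It cannot be nondecreasing. ∎

### A.2. Results in Section 4

**Proof of Proposition 4.1.** The idea is that the differences of $q_n$ satisfy a recursion with nonnegative coefficients. For $n\ge1$ and $k\in[n]$, put
$$\rho_n(k)=\frac{S_\alpha(n,k-1)}{S_\alpha(n,k)},\qquad a_n(k)=\frac{\rho_n(k)}{q_n(k)}.$$
By (4.2), $q_n(k)=n-k\alpha+\rho_n(k)$. Thus $0\le a_n(k)<1$ and $a_n(1)=0$. For $k<n$, set
$$d_n(k)=q_n(k+1)-q_n(k)=\rho_n(k+1)-\rho_n(k)-\alpha.$$
Extend these by $d_n(0)=0$, $d_n(n)=n-(n+1)\alpha$ and $a_n(n+1)=0$.

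For $2\le k\le n$,
$$\rho_{n+1}(k)=\rho_n(k)\frac{q_n(k-1)}{q_n(k)}=\rho_n(k)-a_n(k)d_n(k-1).$$
At the ends, $\rho_{n+1}(1)=0$ and $\rho_{n+1}(n+1)=q_n(n)$. Taking differences gives
$$d_{n+1}(k)=\{1-a_n(k+1)\}\,d_n(k)+a_n(k)\,d_n(k-1),\qquad k\in[n].\tag{A.4}$$

We show by induction that the negative entries of $(d_n(1),\dots,d_n(n))$ form an initial segment. This is clear for $n=1$. Suppose that segment has length $m$. By (A.4), $d_{n+1}(k)<0$ for $k\le m$, and $d_{n+1}(k)\ge0$ for $m+2\le k\le n$. This suffices unless the last entry $d_{n+1}(n+1)$ is negative. In that case $d_n(n)<d_{n+1}(n+1)<0$, so $m=n$ and all entries are negative. The induction is complete.

By (A.4) with $k=1$, each $d_n(1)$ has the sign of $d_1(1)=1-2\alpha$. This proves (1) and (2).

For (3), apply Lemma A.1 with $x=\log y$, $\mu=\sum_kv_kS_\alpha(n,k)\delta_k$ and $\mu'=\sum_kv_kS_\alpha(n+1,k)\delta_k$. Its hypothesis holds by (2), since the extra atom of $\mu'$ at $n+1$ is positive. A critical point exists because the derivative at $y=0$ has the sign of $d_n(1)<0$, while the ratio tends to infinity with $y$. ∎

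**Proof of Theorem 4.1.** By (4.1), $r(n)=2bS_\alpha(n,2)/S_\alpha(n,1)$. For $n\ge2$, the difference $r(n+1)-r(n)$ therefore has the sign of $d_n(1)$, which is that of $1-2\alpha$. The first assertion follows from Theorem 3.1. Part (1) follows from (2.3) and Proposition 4.1(3).

For (2), take $L$ and $\mu$ as in the proof of Theorem 3.1, and put
$$\Phi(\kappa)=\int e^{-\kappa\lambda}L\,d\mu\Big/\int e^{-\kappa\lambda}\,d\mu,\qquad\kappa>0.$$
By (2.3), $\mathrm{Cov}_{\mathbf n}(\tilde\sigma_1,\tilde\sigma_v)$ is a positive multiple of $\mathrm{Cov}_{\mathbf n}(L(H),H)=-\Phi'(\kappa)$. By (1), $L$ is quasi-convex, so Lemma A.1 applies with $u=-\lambda$. Thus $\Phi'$ has at most one zero, where it changes from negative to positive. Theorem 3.1 gives $\Phi'>0$ for large $\kappa$. Hence $\{\Phi'>0\}=(\kappa^*,\infty)$ for some finite $\kappa^*\ge0$. ∎

**Proof of Theorem 4.2.** Put $D=\zeta_0+\kappa$, so that $\omega=D-b/\alpha$.

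*Part (1).* We use the transfer theorem of [5] in the following form. If $F$ is analytic in a sector $|\arg(1-z)|<\vartheta$ with $\pi/2<\vartheta<\pi$, and $F(z)=O(|1-z|^a)$ as $z\to1$ there, then $[z^n]F=O(n^{-1-a})$.

Write $x=b\lambda/\alpha$, and define
$$\nu(d\lambda)=\lambda^{-1-\alpha_0}e^{-\omega\lambda}\prod_{v\ge2}P_{v,n_v}(\lambda)\,d\lambda,\qquad G_\phi(w)=\int\phi(\lambda)(e^{-xw}-e^{-x})\,\nu(d\lambda).$$
The function $G_\phi$ is analytic for $\operatorname{Re}w>-\alpha\omega/b$. The generating function
$$\sum_{n\ge1}\frac{z^n}{n!}\sum_kS_\alpha(n,k)(b\lambda)^k=e^{x\{1-(1-z)^\alpha\}}-1$$
and (2.2) give
$$\mathbb E_n\phi(H)=\frac{[z^n]\,G_\phi((1-z)^\alpha)}{[z^n]\,G_1((1-z)^\alpha)}.$$

Both functions of $z$ are analytic for $|\arg(1-z)|<\pi/(2\alpha)$. Expand $G_\phi$ to third order at $0$ and transfer the remainder. Since $[z^n](1-z)^{j\alpha}=-j\alpha(1-j\alpha)_{n-1}/n!$, the numerator equals $\alpha(1-\alpha)_{n-1}/n!$ times
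$$W_n(\phi)=\int\phi x\,d\nu+t_n\int\phi x^2d\nu+t_n'\int\phi x^3d\nu+O(n^{-3\alpha}),$$
where
$$t_n=-\frac{(1-2\alpha)_{n-1}}{(1-\alpha)_{n-1}},\qquad t_n'=\frac{(1-3\alpha)_{n-1}}{2(1-\alpha)_{n-1}}.$$
Both sequences tend to zero, and
$$t_{n+1}-t_n=-\frac{\alpha t_n}{n-\alpha}\sim\frac{\alpha\Gamma(1-\alpha)}{\Gamma(1-2\alpha)}n^{-1-\alpha},\qquad t'_{n+1}-t'_n=O(n^{-1-2\alpha}).$$
Because $3\alpha>1+\alpha$,
$$W_{n+1}(\phi)-W_n(\phi)=(t_{n+1}-t_n)\int\phi x^2d\nu+o(n^{-1-\alpha}).$$
Now $\mathbb E_n\phi(H)=W_n(\phi)/W_n(1)$, and $\pi$ is the normalization of $x\,d\nu$. This proves the convergence, and taking differences of the quotient gives (4.3). The sign follows from $\Gamma(1-2\alpha)<0$.

*Part (2).* Put $y=b/D$, so that $\omega>0$ exactly when $y<\alpha$. Define
$$Z_n(y)=\sum_k\Gamma(k-\alpha_0)S_\alpha(n,k)y^k,\qquad m_n=\frac{yZ_n'}{Z_n},\qquad L_n=\frac{Z_{n+1}}{Z_n}.$$
Integrating (2.2) gives
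$$D\,\mathbb E_nH=m_n(y)-\alpha_0,\qquad m_{n+1}-m_n=yL_n'/L_n.\tag{A.5}$$
The recursion (4.2) gives
$$L_n=n-\alpha_0y+(y-\alpha)m_n.\tag{A.6}$$
Here $m_n\ge1$, and $ym_n'\ge0$ because it is a variance. For $y\ge\alpha$, therefore,
$$L_n'=m_n-\alpha_0+(y-\alpha)m_n'>0.$$
This settles the case $\omega\le0$. For every $y$ we also have $L_1'=1-\alpha_0>0$, so $\mathbb E_2H>\mathbb E_1H$.

Let $n\ge2$. By Proposition 4.1(3), $L_n$ has a unique critical point $y_n$, with $L_n''(y_n)>0$. We have just seen that $y_n<\alpha$. By (A.5), $\mathbb E_{n+1}H<\mathbb E_nH$ exactly when $y<y_n$.

Combining (A.5) and (A.6) gives $L_{n+1}=L_n+1+(y-\alpha)yL_n'/L_n$. Differentiating at $y_n$,
$$L_{n+1}'(y_n)=(y_n-\alpha)\,y_n\,L_n''(y_n)/L_n(y_n)<0.$$
Hence $y_{n+1}>y_n$. Once $\mathbb E_nH$ has decreased, it decreases strictly at every later step. When $\omega>0$, part (1) shows that a decrease occurs. It also gives the limit, since $\pi$ is then the gamma law with shape $1-\alpha_0$ and rate $\omega$. ∎

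**Proof of Corollary 4.1.** Take $\zeta=0$, $\theta=\alpha$ and $\lambda=1$, and put $A_n(\gamma)=\int p_n(\gamma t)\eta_\alpha(t)\,dt$. By (4.1) and Proposition 4.1(3), $A_{n+1}/A_n$ is quasi-convex in $\gamma$. Since $\frac d{dt}\{tp_n(\gamma t)\}=(n+1)(p_n-p_{n+1})(\gamma t)$, integration by parts gives
$$(n+1)\left\{\frac{A_{n+1}(\gamma)}{A_n(\gamma)}-1\right\}=\frac{\int p_n(\gamma t)\,t\eta_\alpha'(t)\,dt}{\int p_n(\gamma t)\,\eta_\alpha(t)\,dt}.$$
The functions $\eta_\alpha$ and $t\eta_\alpha'(t)$ are bounded and continuous. With $\gamma=n/s$, the right side therefore tends to $e(s)=s\eta_\alpha'(s)/\eta_\alpha(s)$. Quasi-convexity survives monotone changes of variable and pointwise limits, so $e$ is quasi-convex.

Since $\eta_\alpha$ vanishes at $0$ and at $\infty$, the function $e$ takes a positive value followed by a negative one, so it is not nondecreasing. If it were nonincreasing, scaling would give condition (4) of Theorem 3.2, contrary to Theorem 4.1. Thus $e$ has both a decreasing and an increasing phase. Each is strict because $e$ is real analytic. ∎
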